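# Sublinear-Width Deep Bayesian Neural Networks on Smoothed Inputs Deconvolve the Label Distribution

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the predictor of nonlinear Bayesian neural networks (BNNs) in the sublinear-width regime, where the number of examples $P$ is proportional to the product of the width $N$ and the input dimension $d$. Earlier integral formulas for this predictor assume spectral universality and a nonrandom limiting spectrum. We need neither. We take Gaussian priors, a Gaussian likelihood of any fixed variance $T>0$, and a width at most polynomial in $d$. The data come from a fixed infinite-dimensional law, with an independent Gaussian component in the inputs and square-integrable labels that satisfy a mild support condition.

For networks with at least two hidden layers and activations such as ReLU or tanh, we prove that the posterior law of the output at a test point converges weakly to the Kiefer–Wolfowitz deconvolution of the conditional label law by $\mathcal N(0,T)$. This limit has mean $\mathbb E[y|x]$ and variance within $T$ of $\mathrm{Var}(y|x)$, and it need not be Gaussian. The result holds whenever $N+d\ll P\ll Nd\log\min(N,d)$, and the upper end is of optimal order when $d^{c}\le N=O(d)$ for some $c>0$. For one hidden ReLU layer with Gaussian inputs and Gaussian label noise, we prove the same limit with $\log\log$ in place of $\log$.

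## 1 INTRODUCTION

A Bayesian neural network predicts by averaging over parameters drawn from a posterior distribution. Its output at a new input is therefore random, and the law of that output carries both the prediction and its uncertainty. This law can rarely be computed at finite size, so it is studied in limits where the network and the dataset are large.

If only the width grows, a BNN becomes a Gaussian process (GP) (Neal, 1996; Lee et al., 2018). In the linear-width regime $P\asymp N\asymp d$, Li & Sompolinsky (2021) found that linear networks act as GPs with a renormalised kernel. Non-rigorous extensions treat nonlinear networks (Pacelli et al., 2023; Baglioni et al., 2026a) and predict that a few hidden units condense as $P/N$ increases (Baglioni et al., 2026b). For labels generated by a network drawn from the prior, Camilli et al. (2025) proved a reduction to a generalised linear model, conjectured by Cui et al. (2023), for $P=o(\min(N,d)^{3/2})$. At $P\asymp Nd$, this matched setting has been analysed for quadratic activations (Maillard et al., 2024) and, by replica methods, for more general ones (Barbier et al., 2026).

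For unmatched data, El Harzli & Cuenca Grau (2025, Theorem 3.4) give integral formulas for the mean and variance of the predictor, which they apply to the sublinear-width regime $P/(Nd)\to\gamma$. The formulas require the spectral universality assumption (SUA), which treats kernel eigenfunctions as independent Gaussians. They also require a nonrandom limit for the positive spectrum of the empirical kernel. In the sublinear-width regime both hypotheses are left open, and the integrals are estimated numerically.

The closest rigorous result to ours comes from the study of overfitting. Harel et al. (2024) compute the limiting test error of a random interpolating threshold network with binary weights and depth at least 16, when a narrow teacher's binary labels are flipped independently. Building on Manoj & Srebro (2023) and Buzaglo et al. (2024), they bound the evidence by placing a pseudorandom memoriser beside the teacher and switching off the other neurons. We follow this plan, with a different construction and a different passage from evidence to predictor. Nakkiran & Bansal (2020) observed empirically that interpolating classifiers reproduce label noise at test points. Grünwald & van Ommen (2017) showed that a misspecified Bayesian predictive distribution can outperform every single member of its model.

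**Our Contributions.** First, we identify the limiting law of the predictor, and the limiting log-evidence per example, for every $\gamma\in(0,\infty)$ and without any spectral hypothesis (Theorem 3.4). The result covers deep networks on inputs with a Gaussian component, where no teacher network is assumed. It also covers one-hidden-layer ReLU networks with Gaussian inputs and noise. Second, we replace the SUA by a simulation criterion that can be verified (Theorem 3.6). Third, for deep networks with $d^c\le N=O(d)$, we show that the predictor changes behaviour at $P\asymp Nd\log N$ and not at $P\asymp Nd$ (Theorem 3.8).

Throughout, $T>0$ is fixed and the width is at most polynomial in $d$. Our statements about moments concern the clipped output. We make no claim about the linear-width regime.

## 2 PRELIMINARIES

We write $\varphi$ for the density of $\mathcal N(0,T)$ and $q_G(y)=\int\varphi(y-t)\,G(dt)$ for a measure $G$. The variable $Z$ is standard normal, with distribution function $\Phi$. We write $[t]_B$ for $t$ clipped to $[-B,B]$, $d_{BL}$ for the bounded Lipschitz metric, and $\mathbb T=\mathbb R/\mathbb Z$.

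**Neural networks.** A network of fixed depth $L\ge2$ maps $x^0\in\mathbb R^d$ to
$$x^\ell=\sigma(W^\ell x^{\ell-1}+b^\ell)\in\mathbb R^N\quad(1\le\ell<L),\qquad f_\theta=W^Lx^{L-1}\in\mathbb R .$$
The activation is *admissible* if it is Lipschitz and not affine, and $\sigma'$ has bounded variation. ReLU, tanh, erf, GELU and softplus are admissible.

**Training set.** We fix a law for $(x,y)\in\mathbb R^{\mathbb N}\times\mathbb R$ with $\mathbb Ey^2<\infty$. The network reads the vector $x^0$ of the first $d$ coordinates of $x$. The training examples $(x_i,y_i)_{i\le P}$, written $(X,\mathbf y)$, and the test example $(x^*,y^*)$ are independent draws from this law.

Let $p_x$ be the law of $y$ given $x$, and let $\bar y(x)$ be its mean. A law on $\mathbb R$ is *regular* if it has a finite second moment and its support is finite or has an accumulation point. We assume that $p_x$ is regular for almost every $x$. This holds if the labels are bounded or have conditional densities.

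**BNNs.** Under the prior $\Pi$ all parameters are independent centred Gaussians. The variance is $1/d$ for entries of $W^1$, $1/N$ for the other weights, and $1$ for biases. The evidence and the posterior are
$$p(\mathbf y|X)=\int\prod_{i\le P}\varphi(y_i-f_\theta(x_i))\,\Pi(d\theta),\qquad \Pi_P(d\theta)=\frac{\prod_{i\le P}\varphi(y_i-f_\theta(x_i))}{p(\mathbf y|X)}\,\Pi(d\theta).$$
Posterior averages are written $\langle\cdot\rangle_P$. The *predictor* $\mu_P$ is the law of $f_\theta(x^*)$ under $\Pi_P$, given the training set and $x^*$. The prior is invariant under rotations of $x^0$, so our results also hold after any such rotation. In particular, they cover labels that depend on finitely many orthonormal projections of a Gaussian input.

**Probabilistic tools.** We use three known results.

- *Gibbs principle.* If $F$ is bounded above, then $-\log\int e^Fd\Pi=\min_Q\{\mathrm{KL}(Q\|\Pi)-\int F\,dQ\}$. The minimum is attained at $Q\propto e^F\Pi$.
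- *Marton's inequality* (Marton, 1986; Boucheron et al., 2013, Chapter 8). If $\nu$ is a product of $k$ probability measures, then any law $\mu$ has a coupling $(V,U)$ with $\nu$ such that $\sum_i\mathbb P(V_i\ne U_i)\le\sqrt{k\,\mathrm{KL}(\mu\|\nu)/2}$. It is built from successive maximal couplings, so it depends measurably on $\mu$.
- *Second-order Poincaré inequality* (Chatterjee, 2009, Theorem 2.2). Let $F$ be a $C^2$ function of a standard Gaussian vector, with $\mathbb EF^4<\infty$. Its total variation distance to the normal law with the same mean and variance is at most $2\sqrt5\,(\mathbb E\|\nabla F\|^4)^{1/4}(\mathbb E\|\nabla^2F\|_{\rm op}^4)^{1/4}/\mathrm{Var}F$.

## 3 BNNS AS DECONVOLUTION

We begin with the models and the scalings that we consider.

**Assumption 3.1 (Architecture and data).** One of the following holds.

- *Deep case.* $L\ge3$ and $\sigma$ is admissible. Moreover $x=\xi+\tau g$, where $\tau>0$, $\sup_j\mathbb E\xi_j^2<\infty$, and $g$ has i.i.d. standard normal coordinates independent of $\xi$.
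- *Shallow case.* $L=2$, $\sigma$ is the ReLU, $x$ has i.i.d. standard normal coordinates, and $p_x=\mathcal N(\bar y(x),\Delta)$ for some $\Delta\ge0$.

**Assumption 3.2 (Extended sublinear-width regime).** $N,d\to\infty$, $\log N=O(\log d)$ and $P/(N+d)\to\infty$. In the deep case $P=o(Nd\log\min(N,d))$. In the shallow case $P=o(Nd\log\log\min(N,d))$.

The conditions on $P$ hold whenever $P/(Nd)\to\gamma\in(0,\infty)$. In the deep case, the coordinates of $\xi$ may be arbitrarily dependent, $\tau$ may be arbitrarily small, and $y$ may depend on both $\xi$ and $g$.

### 3.1 THE DECONVOLVED LABEL LAW

The limiting predictor is the population version of the mixture estimator of Kiefer & Wolfowitz (1956). It is also the optimal reproduction law of rate–distortion theory (Rose, 1994). The following facts are essentially classical (Lindsay, 1983; Lindsay & Roeder, 1993). We prove them in the form that we need.

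**Lemma 3.3.** *Let $p$ be regular. Then $\ell(G)=\int\log q_G\,dp$ has a unique maximiser $G$ among probability measures. Put $r(y,t)=\varphi(y-t)/q_G(y)$ and $D(t)=\int r(y,t)\,p(dy)$.*

*(a) $D\le1$ everywhere, with equality $G$-almost everywhere. The inequality $D\le1$ characterises $G$.*

*(b) The law $r(y,t)\,p(dy)G(dt)$ has marginals $p$ and $G$, and satisfies $\mathbb E[y|t]=t$ and $\mathbb E[(y-t)^2|t]\le T$. Hence $G$ has the same mean as $p$, and $\mathrm{Var}(p)-T\le\mathrm{Var}(G)\le\mathrm{Var}(p)$.*

*(c) Let $J(\mu)=\int\min(1,|q_\mu/q_G-1|)\,dp$. If probability measures $\mu_k$ satisfy $J(\mu_k)\to0$, then $\mu_k\to G$ weakly.*

*Proof.* The measures of mass at most one form a vaguely compact set. On this set $\ell$ is upper semicontinuous by Fatou's lemma, and $\ell(\delta_0)$ is finite. So a maximiser $G$ exists. It has mass one, since otherwise rescaling would increase $\ell$.

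Comparison with $(1-s)G+s\delta_t$ gives $\int s^{-1}\log(1+s(r-1))\,dp\le0$. Letting $s\downarrow0$ gives $D(t)\le1$ by Fatou's lemma. Since $\int D\,dG=1$, equality holds $G$-almost everywhere. Conversely, $D\le1$ implies $\int\log(q_{G'}/q_G)\,dp\le\log\int D\,dG'\le0$ for every $G'$.

By strict concavity, two maximisers $G,G'$ satisfy $q_G=q_{G'}$ on the support of $p$, so they share the same $D$. If the support has an accumulation point, analyticity gives $q_G\equiv q_{G'}$ and hence $G=G'$.

Suppose instead that the support has $k$ points. A nonzero exponential polynomial $\sum_j\pi_j(t)e^{\lambda_jt}$ has at most $\sum_j(1+\deg\pi_j)-1$ real zeros. Thus $e^{t^2/2T}D'(t)$ has at most $2k-1$ zeros, and by Rolle's theorem $\{D=1\}$ has at most $k$ points. Then $e^{y^2/2T}(q_G-q_{G'})(y)$ is a sum of at most $k$ exponentials with $k$ zeros, so $G=G'$. This proves uniqueness and (a).

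The function $e^{t^2/2T}D(t)$ is an everywhere finite Laplace transform, so we may differentiate under the integral. Wherever $D(t)=1$ we have $D'(t)=0$ and $D''(t)\le0$. These are the two conditional statements in (b), and the rest of (b) follows from them.

For (c), any vague limit point $\mu$ of $(\mu_k)$ has $q_\mu=q_G$ $p$-almost everywhere. It is therefore a maximiser and equals $G$. Vague convergence to a probability measure is weak convergence. ∎

Let $G_x$ be the maximiser for $p_x$. Put $q_x=q_{G_x}$ and $r_x(y,t)=\varphi(y-t)/q_x(y)$. By Fatou's lemma, the characterisation in (a) need only be checked at rational $t$. So $x\mapsto G_x$ has a Borel graph and is measurable.

### 3.2 TRAINING BNNS IN THE SUBLINEAR-WIDTH REGIME

We can now state the main result. Probabilities refer to the training set, the test example and, where it appears, a posterior sample.

**Theorem 3.4.** *Suppose that Assumptions 3.1 and 3.2 hold, and fix $T>0$. Then:*

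*(i) $d_{BL}(\mu_P,G_{x^*})\to0$ in probability.*

*(ii) $-\frac1P\log p(\mathbf y|X)\to-\mathbb E\log q_x(y)$ in $L^1$.*

*(iii) The posterior variance of $f_\theta(x^*)$ conditional on the hidden-layer parameters tends to $0$ in probability.*

**Corollary 3.5.** *Under the same assumptions there is a deterministic sequence $B=B_P$ such that, in probability,*
$$\big\langle[f_\theta(x^*)]_B\big\rangle_P\to\bar y(x^*),\qquad \mathrm{Var}_{\Pi_P}\big([f_\theta(x^*)]_B\big)\to\mathrm{Var}(G_{x^*}).\tag{1}$$
*The last quantity lies between $(\mathrm{Var}(p_{x^*})-T)_+$ and $\mathrm{Var}(p_{x^*})$. If $|y|\le B_0$ almost surely, one may take $B=B_0$.*

*Proof.* For fixed $B$, part (i) shows that the clipped moments converge to those of $G_{x^*}$. If $|y|\le B_0$, then $G_x$ is supported in $[-B_0,B_0]$ because $t=\mathbb E[y|t]$. Otherwise let $B_P\to\infty$ slowly enough. Lemma 3.3(b) gives the mean and the bounds on the variance. ∎

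Equation 1 takes the place of the two integral formulas of El Harzli & Cuenca Grau (2025). Its right-hand sides involve no spectrum, and they do not depend on $\gamma$, the depth or the activation. Their variance formula averages the noise-free version of the conditional variance in (iii). At $T>0$ this conditional variance vanishes in probability, so the spread of the limiting predictor comes from the hidden layers.

Since $\|q_\mu-q_G\|_{L^1}\le C_T\,d_{BL}(\mu,G)$, part (i) also shows that the predictive density of the label converges to $q_{x^*}$ in total variation. If $p_x$ is any location mixture of $\mathcal N(0,T)$, then $q_x$ is its density. The BNN then learns the whole conditional law of the label, although its likelihood has constant variance.

### 3.3 A CRITERION IN PLACE OF SPECTRAL UNIVERSALITY

We say that the prior *simulates the deconvolved labels* if the following holds. On a common space with i.i.d. inputs $X=(x_1,\dots,x_{P+1})$, there are a parameter $\vartheta$ with law $Q$ and real variables $t_1,\dots,t_{P+1}$ such that:

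- $\vartheta$ is independent of $X$;
- given $X$, the $t_i$ are independent with laws $G_{x_i}$;
- the following cost is sublinear:
$$\mathrm{KL}(Q\|\Pi)+\frac1{2T}\sum_i\mathbb E\big(f_\vartheta(x_i)-t_i\big)^2=o(P).\tag{2}$$

In words, a small change of the prior makes the outputs on the sample resemble independent draws from the laws $G_{x_i}$.

**Theorem 3.6.** *If the prior simulates the deconvolved labels, then (i) and (ii) of Theorem 3.4 hold. If also $N=o(P)$, then (iii) holds. Assumptions 3.1 and 3.2 are not needed here.*

The proof is in Appendix A. A bound on the evidence classically controls predictors only on average over sample sizes (Barron, 1998). We obtain the predictor at the single sample size $P$ by bounding both a predictive ratio and a truncation of its reciprocal.

**Proposition 3.7.** *Under Assumptions 3.1 and 3.2, the prior simulates the deconvolved labels.*

Theorem 3.4 follows from these two results. To prove the proposition, we use half of the first layer as a hash function of the input (Appendix B). The weights of these neurons keep their prior law, so they contribute nothing to $\mathrm{KL}(Q\|\Pi)$. A much smaller set of parameters turns the hash into a sample from $G_x$ (Appendix C). The use of networks as lossy source codes goes back at least to Hosaka et al. (2002). The law $Q$ is only a device for bounding the evidence, and we do not claim that posterior weights resemble it.

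### 3.4 BEYOND THE SUBLINEAR-WIDTH REGIME

With enough data, the predictor collapses to a point. Let $\mathcal W$ be the number of parameters.

**Theorem 3.8.** *Suppose that Assumption 3.1 holds, $N,d\to\infty$, and $P/(\mathcal W\log\mathcal W)\to\infty$. Then $d_{BL}(\mu_P,\delta_{\bar y(x^*)})\to0$ in probability.*

*Proof.* Let $\mathcal E(\theta)=P^{-1}\sum_i(y_i-f_\theta(x_i))^2$ and $s^2=\mathbb E(y-\bar y(x))^2$. By Remark C.2 there is a law $Q$ with $\mathrm{KL}(Q\|\Pi)=o(P)$ and $\mathbb E(f_\vartheta(x)-\bar y(x))^2\to0$. Comparing $Q$ with $\Pi_P$ in the Gibbs principle gives
$$\mathbb E\langle\mathcal E\rangle_P+\frac{2T}P\,\mathbb E\,\mathrm{KL}(\Pi_P\|\Pi)\le s^2+o(1).\tag{3}$$
Let $A$ be the complement of $[-P,P]^{\mathcal W}$. Then $\Pi(A)\le2\mathcal We^{-P^2/2}$. The entropy inequality $\Pi_P(A)\le(\mathrm{KL}(\Pi_P\|\Pi)+\log2)/\log(1/\Pi(A))$ and (3) give $\mathbb E\,\Pi_P(A)\to0$.

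For $\theta\notin A$ and $\|x^0\|\le P$, the map $\theta\mapsto f_\theta(x)$ is $P^{O(1)}$-Lipschitz. So these functions have a uniform $1/P$-net of size $e^{O(\mathcal W\log P)}=e^{o(P)}$. Also $\mathbb P(\|x^0\|>P)=O(d/P^2)=o(1/P)$.

Fix $B$ and consider the bounded loss $([y]_B-[f_\theta(x)]_B)^2$. By Hoeffding's inequality and a union bound over the net, its empirical and population means differ by $o(1)$ in probability, uniformly over $\theta\notin A$. Its empirical mean is at most $\mathcal E(\theta)$. Put $\bar y_B(x)=\mathbb E[[y]_B|x]$ and $s_B^2=\mathbb E([y]_B-\bar y_B(x))^2$. Then (3) yields
$$\limsup\ \mathbb E\big\langle([f_\theta(x^*)]_B-\bar y_B(x^*))^2\big\rangle_P\le s^2-s_B^2 .$$
As $B\to\infty$, the right side tends to $0$ and $\bar y_B\to\bar y$ in $L^2$. Hence $f_\theta(x^*)-\bar y(x^*)\to0$ in probability. ∎

Consider the deep case with $d^c\le N=O(d)$. Both $\mathcal W\log\mathcal W$ and $Nd\log\min(N,d)$ are then of order $Nd\log N$. The limits in Theorems 3.4 and 3.8 differ wherever $\mathrm{Var}(p_x)>T$. So the upper bound in Assumption 3.2 has the optimal order. This is the order familiar from superlinear VC bounds for neural networks (Maass, 1994).

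## 4 EXAMPLES

**A noisy linear teacher.** El Harzli & Cuenca Grau (2025) illustrate the sublinear-width regime with one hidden ReLU layer, Gaussian inputs and a linear teacher with Gaussian noise of variance $\Delta$. With our prior and likelihood, this is an instance of the shallow case.

If $\Delta\ge T$, then $G_x=\mathcal N(\bar y(x),\Delta-T)$, because its convolution with $\varphi$ is $p_x$. If $\Delta<T$, the point mass at $\bar y(x)$ has $D(t)=\exp\big((t-\bar y(x))^2(\Delta-T)/2T^2\big)\le1$, so it is optimal. Hence, for every $\gamma$,
$$G_x=\mathcal N\big(\bar y(x),(\Delta-T)_+\big),\qquad -\frac{\log p(\mathbf y|X)}P\to\frac12\log\big(2\pi\max(\Delta,T)\big)+\frac{\Delta}{2\max(\Delta,T)} .$$
The same formulas hold for any square-integrable nonlinear teacher.

**Input-dependent noise.** In the deep case, let $p_x=\mathcal N(\bar y(x),\Delta(x))$. The same calculation gives $G_x=\mathcal N(\bar y(x),(\Delta(x)-T)_+)$. At each input, the posterior supplies exactly the variance that the likelihood lacks.

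**Binary labels.** In the deep case, let $p_x$ be uniform on $\{-1,1\}$ and let $T<1$. By Lemma 3.3 and its proof, $G_x$ is symmetric, has at most two atoms, and has positive variance. Hence $G_x=\frac12(\delta_a+\delta_{-a})$ with $a>0$, and the identity $\mathbb E[y|t]=t$ reads $a=\tanh(a/T)$. Weak limits of Gaussian laws are Gaussian. So no GP regression reproduces this predictor, however its kernel is renormalised.

## 5 CONCLUSION

Under Assumptions 3.1 and 3.2, the predictor of a BNN is determined by a one-dimensional deconvolution problem at each input, and no spectral hypothesis is needed. The result concerns the exact posterior. Because the transition lies only a logarithmic factor above $Nd$, large values of $\gamma$ may require very large networks before the limit is visible. We leave open the convergence of unclipped moments, the case $T=0$, and the location of the transition for shallow networks or for $N\gg d$.

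## A PROOF OF THEOREM 3.6

Write $w=(x,y)$ and take $w_{P+1}=(x^*,y^*)$. Define
$$r_\theta(w)=r_x(y,f_\theta(x)),\qquad \mathcal Z_k=\int\prod_{i\le k}r_\theta(w_i)\,\Pi(d\theta),\qquad R_k=-\mathbb E\log\mathcal Z_k .$$
Lemma 3.3(a) gives $\mathbb E_wr_\theta(w)\le1$ for every $\theta$. By Jensen's inequality, $0\le R_P\le R_{P+1}$.

**Step 1: the evidence.** Take $(X,\vartheta,t)$ as in (2). Given these, draw the $y_i$ independently from $r_{x_i}(y,t_i)\,p_{x_i}(dy)$. By Lemma 3.3(b), the pairs $(x_i,y_i)$ are i.i.d. with the data law.

Apply the Gibbs principle with the conditional law of $\vartheta$ given $(X,\mathbf y)$. Writing $I$ for mutual information, the expected divergence of this law from $\Pi$ is $\mathrm{KL}(Q\|\Pi)+I(\vartheta;X,\mathbf y)$. The parameter $\vartheta$ is independent of $X$, and $\vartheta\to t\to\mathbf y$ is a Markov chain given $X$. Hence
$$I(\vartheta;X,\mathbf y)=I(\vartheta;\mathbf y|X)\le I(t;\mathbf y|X)=\sum_i\mathbb E\log r_{x_i}(y_i,t_i).$$
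It follows that
$$R_{P+1}\le\mathrm{KL}(Q\|\Pi)+\frac1{2T}\sum_i\mathbb E\big[(y_i-f_\vartheta(x_i))^2-(y_i-t_i)^2\big].$$
Since $\mathbb E[y_i|X,\vartheta,t]=t_i$, the right side equals the cost in (2). Thus $R_{P+1}=o(P)$.

As $\mathbb E\mathcal Z_P\le1$, we get $\mathbb E|\log\mathcal Z_P|\le R_P+2=o(P)$. Now $p(\mathbf y|X)=\mathcal Z_P\prod_{i\le P}q_{x_i}(y_i)$, and $\log q_x(y)$ is integrable because it is bounded above and its mean is at least $\mathbb E\log\varphi(y)$. The law of large numbers gives (ii).

**Step 2: a tilting inequality.** Let $\Psi_\theta(w)$ be bounded and measurable, and put $c_\theta=\mathbb E_w[r_\theta(w)e^{\Psi_\theta(w)}]$. The variable $\mathcal Z_k\langle\prod_{i\le k}(e^{\Psi_\theta(w_i)}/c_\theta)\rangle_k$ has mean one, so its logarithm has nonpositive mean. Jensen's inequality inside $\langle\cdot\rangle_k$ and exchangeability give
$$\mathbb E\big\langle\Psi_\theta(w_k)-\log c_\theta\big\rangle_k\le R_k/k.\tag{4}$$

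**Step 3: tightness.** Take $k=P$ and $\Psi=-\mathbf 1\{|y|>K\}$. Since $-\log c\ge1-c$, (4) gives
$$\mathbb E\langle1-c_\theta\rangle_P\le\mathbb P(|y|>K)+o(1).$$
Here $c_\theta=\mathbb E_xc(x,f_\theta(x))$, where $c(x,t)=\int r_x(y,t)e^{\Psi}p_x(dy)\le1$. For $|t|>K$,
$$c(x,t)\le e^{-1}+\varphi(|t|-K)\big/\min_{|y|\le K}q_x(y).$$
So $c(x,t)\le\frac12$ whenever $|t|$ exceeds a finite number $B_K(x)$ that does not depend on $P$. For $\theta\sim\Pi_P$ we obtain
$$\mathbb P\big(|f_\theta(x^*)|>B_K(x^*)\big)\le2\,\mathbb P(|y|>K)+o(1).$$
Thus $f_\theta(x^*)$ is tight. Since $q_x\le\varphi(0)$, the variable $1/r_\theta(w_{P+1})$ is tight as well.

**Step 4: the predictive ratio.** Let
$$\rho=\langle r_\theta(w_{P+1})\rangle_P=q_{\mu_P}(y^*)/q_{x^*}(y^*),$$
so that $\mathbb E\rho\le1$. Fix $K\ge1$ and $0<\lambda\le1/K$. Take $k=P+1$ and $\Psi_\theta=\lambda\min(K,1/r_\theta)$. Then $e^\Psi\le1+(1+\lambda K)\Psi$ and $r_\theta\Psi_\theta\le\lambda$, so $\log c_\theta\le\lambda(1+\lambda K)$.

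Bayes' rule gives a truncated form of the leave-one-out harmonic mean identity (Gelfand & Dey, 1994):
$$\big\langle\min(K,1/r_\theta(w_{P+1}))\big\rangle_{P+1}=v/\rho,\qquad v:=\big\langle\min(Kr_\theta(w_{P+1}),1)\big\rangle_P\le1 .$$
By (4), $\mathbb E[v/\rho]\le1+\lambda K+R_{P+1}/(\lambda(P+1))$. Letting $P\to\infty$ and then $\lambda\to0$ gives $\limsup\mathbb E[v/\rho]\le1$. Since $\rho+\rho^{-1}-2\ge0$,
$$\mathbb E\min(1,\rho+\rho^{-1}-2)\le\mathbb E\big[v(\rho+\rho^{-1}-2)\big]+\mathbb E[1-v]\le3\,\mathbb E[1-v]+o(1).$$
By Step 3, $\limsup_P\mathbb E[1-v]\to0$ as $K\to\infty$. Therefore $\rho\to1$ in probability.

**Step 5: the predictor.** Let $J_x$ be the functional of Lemma 3.3(c) for $p_x$. Integrating over $y^*$ gives $\mathbb EJ_{x^*}(\mu_P)=\mathbb E\min(1,|\rho-1|)\to0$. By the same lemma,
$$j_\varepsilon(x)=\inf\{J_x(\mu):d_{BL}(\mu,G_x)>\varepsilon\}$$
is positive. It is measurable, since the infimum can be restricted to a countable dense set. The law of $x^*$ is fixed, so
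$$\mathbb P\big(d_{BL}(\mu_P,G_{x^*})>\varepsilon\big)\le\mathbb P\big(J_{x^*}(\mu_P)\ge j_\varepsilon(x^*)\big)\to0 .$$
This proves (i).

**Step 6: the conditional variance.** Let $z_i\in\mathbb R^N$ be the last hidden layer at $x_i$, and let $A_k=NI+T^{-1}\sum_{i\le k}z_iz_i^\top$. The variance in (iii) is $V=z_{P+1}^\top A_P^{-1}z_{P+1}$. The Sherman–Morrison formula gives $V/(V+T)=T^{-1}z_{P+1}^\top A_{P+1}^{-1}z_{P+1}$.

The $P+1$ numbers $T^{-1}z_i^\top A_{P+1}^{-1}z_i$ sum to at most $N$. By Bayes' rule and exchangeability,
$$\mathbb E\Big\langle\frac{r_\theta(w_{P+1})}{\rho}\,\frac V{V+T}\Big\rangle_P=\mathbb E\Big\langle\frac V{V+T}\Big\rangle_{P+1}\le\frac N{P+1}\to0 .$$
Steps 3 and 4 now give $V\to0$ in probability. ∎

## B THE FIRST LAYER AS A HASH FUNCTION

Assumption 3.2 is unchanged when $P$ is replaced by $P+1$, so from now on $P$ denotes the number of inputs. Inequalities are asserted for all sufficiently large sizes, and inner products with $x$, $\xi$ or $g$ use the first $d$ coordinates. Put
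$$n=\lfloor N/2\rfloor,\qquad M=\min\{N,\ d,\ P/(N+d)\}^{1/100}\to\infty .$$
A *key* $\kappa=(s_j,u_j)_{j\le n}$ consists of independent uniform signs $s_j$ and uniform unit vectors $u_j\in\mathbb R^d$. It defines
$$S_\kappa(x)=n^{-1/2}\sum_js_j\,\psi(u_j\cdot x)$$
and a hash $H_\kappa(x)\in\mathbb T$, as follows.

- *Deep case.* Take $\psi=\sigma$, $H_\kappa=MS_\kappa\bmod1$, and $\delta=1/M$.
- *Shallow case.* Let $b=\sqrt{\log M}$ and $a^2=\mathbb E(Z-b)_+^2$. Take $\psi(t)=(t-b)_+/a$, $H_\kappa=\Phi(S_\kappa)\bmod1$, and $\delta=1/b$. Set $\xi=0$ and $\tau=1$.

Since $a^2\ge\mathbb P(Z>b+1)\ge1/M$, the function $\psi$ is $M$-Lipschitz in both cases.

**Lemma B.1.** *Under Assumptions 3.1 and 3.2, one can couple $X$, a key $\kappa$ and a uniform $U\in\mathbb T^P$ so that $\kappa$ is independent of $X$, $U$ is independent of $X$, and*
$$P^{-1}\sum_i\mathbb E\,\mathrm{dist}_{\mathbb T}(H_\kappa(x_i),U_i)\to0 .$$

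*Proof.* As in the leftover hash lemma (Impagliazzo et al., 1989), we deduce near-uniformity from a bound on collisions.

Either $M^{100}=\min(N,d)$ or $P\le2Nd$. In both situations Assumption 3.2 gives
$$\beta:=\Big(\frac{1+P/(Nd)}{\log(1/\delta)}\Big)^{1/2}\to0 .$$
Also $\beta\ge(\log M)^{-1/2}$.

Let $e_k$ be the orthonormal Hermite polynomials, and let $c_k(t)=\mathbb E[\psi(t+\tau Z)e_k(Z)]$. For unit vectors $u,u'$ we have $\mathbb E[e_k(u\cdot g)e_l(u'\cdot g)]=\mathbf 1_{k=l}(u\cdot u')^k$. So, given $\xi$, the degree-$k$ Hermite component of $S_\kappa$ corresponds isometrically to the tensor
$$n^{-1/2}\sum_js_j\,c_k(u_j\cdot\xi)\,u_j^{\otimes k}.\tag{5}$$

**Step 1: typical keys.** Call $\kappa$ *spread* if $|u_i\cdot u_j|\le d^{-1/4}$ for all $i\ne j$. This fails with probability at most $2n^2e^{-\sqrt d/2}\to0$. Fix an integer $m$ with $nd^{-m/4}\le1/d$, which is possible because $\log N=O(\log d)$. For a spread key and $k\ge m$, Gershgorin's theorem places the spectrum of the Gram matrix of $(u_j^{\otimes k})_j$ in $[1-1/d,1+1/d]$. In particular,
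$$\sum_j(u_j\cdot u)^{2m}\le1+1/d\quad\text{for every unit vector }u.\tag{6}$$

Let $\tilde\psi(t)=\mathbb E\psi(t+M^{-4}Z)$, and define $\tilde S_\kappa$ from $\tilde\psi$. Then $|\psi-\tilde\psi|\le M^{-3}$, $|\tilde\psi'|\le M$ and $|\tilde\psi''|\le M^5$. When we average over the signs, only terms with paired indices survive. For every $x$ this gives
$$\mathbb E_\kappa(S_\kappa-\tilde S_\kappa)^2\le M^{-6},\qquad\mathbb E_\kappa\|\nabla\tilde S_\kappa\|^4\le3M^4,$$
$$\mathbb E_\kappa\|\nabla^2\tilde S_\kappa\|_{\rm op}^4\le\mathbb E_\kappa\,\mathrm{tr}\big[(\nabla^2\tilde S_\kappa)^4\big]\le\frac{3M^{20}}{n^2}\sum_{i,j}\mathbb E(u_i\cdot u_j)^2\le12M^{-80}.$$
Let $\|\cdot\|_p$ denote the $L^p$ norm over $g$ at fixed $(\kappa,\xi)$, with the operator norm for Hessians. By Markov's inequality, with probability $1-o(1)$ over $(\kappa,\xi)$,
$$\|S_\kappa-\tilde S_\kappa\|_2\le M^{-2},\qquad\|\nabla\tilde S_\kappa\|_4\le M^2,\qquad\|\nabla^2\tilde S_\kappa\|_4\le M^{-19}.\tag{7}$$

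We need one further property in each case.

In the deep case $\sigma$ is not a polynomial, so we can fix $k_1\ge2m+2$ with $c_{k_1}(0)\ne0$. The function $c_{k_1}$ is bounded and continuous, so $c_{k_1}^2$ is bounded below on some interval $[-t_1,t_1]$. If $\sum_{j\le d}\xi_j^2\le Kd$, each $u_j\cdot\xi$ lies in this interval with probability at least a positive constant that depends on $K$. The variable $d^{-1}\sum_{j\le d}\xi_j^2$ is tight and $\beta\to0$. So the law of large numbers gives, with probability $1-o(1)$,
$$n^{-1}\sum_jc_{k_1}(u_j\cdot\xi)^2\ge\sqrt\beta .\tag{8}$$

In the shallow case put $k_0=\lfloor b^2/8\rfloor$. Let $\pi$ be a polynomial of degree at most $k_0$ with $\mathbb E\pi(Z)^2=1$. Since $\psi$ vanishes below $b$, Hölder's inequality and Gaussian hypercontractivity give
$$|\mathbb E\psi(Z)\pi(Z)|\le(\mathbb E\pi(Z)^4)^{1/4}\,\mathbb P(Z>b)^{1/4}\le3^{k_0/2}e^{-b^2/8}.$$
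Thus $\sum_{k\le k_0}c_k(0)^2\le M^{-1/10}$, while $\sum_kc_k(0)^2=1$. Let $S_\kappa^{\rm low}$ be the part of $S_\kappa$ of degree at most $k_0$. Averaging over the signs and using Markov's inequality gives, with probability $1-o(1)$,
$$\|S_\kappa^{\rm low}\|_2^2\le M^{-1/20}.\tag{9}$$

Call $(\kappa,\xi)$ *typical* if (7) holds together with (8) or (9), according to the case. Let $\epsilon_P\to0$ be the probability that this fails. Call $\kappa$ *good* if it is spread and $\mathbb P_\xi((\kappa,\xi)\text{ is not typical})\le\sqrt{\epsilon_P}$. A key is good with probability $1-o(1)$.

**Step 2: two keys are rarely close.** For keys $\kappa,\kappa'$, call an index $l$ *close* if $\max_j(u_j\cdot u_l')^2>1-\delta$. Call the pair *far* if at most $\beta n$ indices are close.

For independent keys, $1-(u_j\cdot u'_l)^2$ has law $\mathrm{Beta}(\frac{d-1}2,\frac12)$. This law stochastically dominates $\mathrm{Beta}(\frac{d-1}2,1)$. So, given $\kappa$, the indices are close independently, each with probability at most $n\delta^{(d-1)/2}\le\delta^{d/4}$. Using $\beta Nd\log(1/\delta)=(Nd+P)/\beta$, we get
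$$\mathbb P(\text{not far})\le2^n\delta^{\beta nd/4}\le e^{-P/(12\beta)}.\tag{10}$$

**Step 3: far keys give an equidistributed difference.** Take any sequence of triples $(\kappa,\kappa',\xi)$ in which the pair is far and both keys are spread and typical with $\xi$. We claim that, over $g$, the difference $H_\kappa-H_{\kappa'}$ converges in law to the uniform measure on $\mathbb T$.

For $k\ge2m+2$ put $B^{(k)}_{jl}=|u_j\cdot u'_l|^k$. By (6), every row sum and column sum of $B^{(k)}$ is at most $1+1/d$. If $l$ is not close, the sum of column $l$ is at most $(1+1/d)(1-\delta)^{k/2-m}$.

*Deep case.* Let $\alpha,\alpha'\in\mathbb R^n$ be the coefficient vectors in (5) at degree $k_1$. Their entries are $O(n^{-1/2})$. Keeping only this degree gives
$$\begin{aligned}\mathrm{Var}_g(S_\kappa-S_{\kappa'})&\ge(1-1/d)(\|\alpha\|^2+\|\alpha'\|^2)-\sum_{j,l}(\alpha_j^2+\alpha_l'^2)B^{(k_1)}_{jl}\\&\ge\delta\sum_{l\text{ not close}}\alpha_l'^2-O(1/d)\\&\ge\delta\big(\sqrt\beta-O(\beta)\big)-O(1/d)\ \ge\ M^{-3/2}.\end{aligned}$$
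By (7), $F=\tilde S_\kappa-\tilde S_{\kappa'}$ has standard deviation at least $M^{-3/4}/2$. By (7) and Chatterjee's inequality, $F$ is within $O(M^{-15})$ of a normal law in total variation.

So $MF$ is close to a normal variable whose variance diverges, and it becomes uniform modulo one. Finally $\|M(S_\kappa-S_{\kappa'})-MF\|_2\le2/M$, which proves the claim.

*Shallow case.* By (9), the degrees up to $k_0$ are negligible in $L^2$. By (5) and the Gram bound, the remaining part of each of $S_\kappa,S_{\kappa'}$ is centred with variance $1+o(1)$. The covariance of these two parts is at most
$$\sup_{k>k_0}\ n^{-1}\sum_{j,l}B^{(k)}_{jl}\le2\beta+2(1-\delta)^{k_0/2-m}$$
in absolute value. This tends to $0$ because $\delta k_0\to\infty$.

Apply (7) and Chatterjee's inequality to each fixed nonzero linear combination of $\tilde S_\kappa$ and $\tilde S_{\kappa'}$. By the Cramér–Wold theorem, $(S_\kappa,S_{\kappa'})$ converges to a standard normal pair. So $(H_\kappa,H_{\kappa'})$ becomes uniform on $\mathbb T^2$, which proves the claim.

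**Step 4: from collisions to a coupling.** Fix $h\in(0,\frac12)$. Draw $\kappa$ conditioned to be good, independently of $X$. Let $V_i=H_\kappa(x_i)+\zeta_i\in\mathbb T$, where the $\zeta_i$ are independent and uniform on $[0,h]$. Let $\pi_X$ be the density of $V$ given $X$.

Let $\Lambda$ be the density of $\zeta_1-\zeta_2$ on $\mathbb T$. It is continuous, is at most $1/h$, and has integral one. With $\kappa'$ an independent copy of $\kappa$,
$$\mathbb E\int\pi_X^2=\mathbb E_{\kappa,\kappa'}\Big[\big(\mathbb E_x\Lambda(H_\kappa(x)-H_{\kappa'}(x))\big)^P\Big].$$
By Step 3 and the definition of a good key, the inner expectation is $1+o(1)$ uniformly over far pairs of good keys. Together with (10), this gives
$$\mathbb E\int\pi_X^2\le(1+o(1))^P+4h^{-P}e^{-P/(12\beta)}=e^{o(P)} .$$
Two applications of Jensen's inequality yield $\mathbb E\,\mathrm{KL}(\pi_X\|\mathrm{Unif})\le\log\mathbb E\int\pi_X^2=o(P)$.

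Marton's inequality, applied given $X$, couples $V$ with a uniform $U$ so that $\sum_i\mathbb P(V_i\ne U_i)=o(P)$. The law of $U$ given $X$ is uniform, so $U$ is independent of $X$. The average distance in the lemma is at most $h+o(1)$.

An unconditioned key can be coupled to $\kappa$, independently of $X$, so that the two agree with probability $1-o(1)$. Letting $h\to0$ slowly completes the proof. ∎

## C PROOF OF PROPOSITION 3.7

We first approximate a cosine on a long interval, using the Fourier method of Mhaskar & Micchelli (1995).

**Lemma C.1.** *Let $\sigma$ be admissible and $\varepsilon>0$. There is a constant $C$ with the following property. For every $R\ge1$, some function $\chi(t)=\sum_{j\le CR}a_j\sigma(\lambda t+b_j)$ with $|a_j|,|\lambda|\le C$ and $|b_j|\le CR$ satisfies $|\chi|\le C$ on $\mathbb R$ and $|\chi-\cos|\le\varepsilon$ on $[-R,R]$.*

*Proof.* The distribution $\sigma''$ is a nonzero finite signed measure. The function $\Omega(t)=\sigma(t+1)-2\sigma(t)+\sigma(t-1)$ is its convolution with $(1-|t|)_+$. So $\Omega$ is uniformly continuous, and $\sum_{j\in\mathbb Z}\sup_{[j,j+1]}|\Omega|<\infty$.

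The Fourier transform of $\sigma''$ is nonzero on an open set, and that of $(1-|t|)_+$ has isolated zeros. Hence $\hat\Omega(\omega)\ne0$ for some $\omega>0$. For suitable real constants $A$ and $\phi$,
$$\cos\omega t=A\int\Omega(t-s)\cos(\omega s+\phi)\,ds .$$
Consider Riemann sums of mesh at most one for this integral. By the summability above, all their partial sums are uniformly bounded. For the same reason, the terms with $|t-s|>K$ contribute little when $K$ is large, uniformly in $t$ and in the mesh. By uniform continuity, the sums therefore converge uniformly in $t$ as the mesh shrinks.

Fix $K$ and the mesh according to $\varepsilon$, keep the terms with $|s|\le R/\omega+K$, and replace $t$ by $t/\omega$. ∎

Two neurons also approximate the identity. Choose $t_0$ with $\sigma'(t_0)\neq0$ and set
$$\iota(t)=\frac{\sigma(t_0+\lambda t)-\sigma(t_0)}{\lambda\,\sigma'(t_0)} .$$
Then $|\iota(t)|\le C|t|$ uniformly in $\lambda$, and $\iota(t)\to t$ locally uniformly as $\lambda\to0$.

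Take $(X,\kappa,U)$ from Lemma B.1. Let $\Gamma(x,\cdot)$ be the quantile function of $G_x$, and put $t_i=\Gamma(x_i,U_i)$. Given $X$, the $t_i$ are independent with laws $G_{x_i}$. By Lemma 3.3(b), $\Gamma$ is square-integrable.

Fix $\varepsilon>0$. The constants below may depend on $\varepsilon$, but not on $P$, $N$ or $d$. From now on $\|\cdot\|_2$ averages over all the randomness, including a uniform index $I\in\{1,\dots,P\}$. We first build a *skeleton* network with output $F_\kappa$, and then randomise its parameters.

**Step 1: the skeleton in the deep case.** Trigonometric polynomials in finitely many coordinates are dense in $L^2$. So $\Gamma$ is within $\varepsilon$ in $L^2$ of a finite sum
$$\Gamma_\varepsilon(x,u)=\sum_lA_l\cos(\omega_l\cdot z+2\pi m_lu+\phi_l),\qquad m_l\in\mathbb Z,$$
where $z$ consists of finitely many coordinates of $x$.

The first layer contains $n$ *key neurons*, with weights $u_j$ and bias $0$. It also contains $O(1)$ neurons that compute $\hat z=\iota(z)$ coordinatewise. The second layer contains the $O(M^2)$ neurons of
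$$\sum_lA_l\,\chi\big(\omega_l\cdot\hat z+2\pi m_lMS_\kappa(x)+\phi_l\big),\tag{11}$$
where $\chi$ comes from Lemma C.1 with $R=M^2$.

Since $\mathbb ES_\kappa(x)^2=O(1)$, all arguments of $\chi$ lie in $[-R,R]$ with probability $1-o(1)$. Also $\chi$ is bounded. For sufficiently accurate $\iota$ and $\chi$, (11) is therefore within $\varepsilon+o(1)$ of $\Gamma_\varepsilon(x,H_\kappa(x))$ in $L^2$.

If $L=3$, the readout computes (11). Otherwise each further hidden layer applies a copy of $\iota$. Since (11) is bounded, these copies can be chosen to change the output by at most $\varepsilon$.

The function $\Gamma_\varepsilon$ is bounded and Lipschitz in $u\in\mathbb T$. Lemma B.1 now gives
$$\|F_\kappa(x_I)-t_I\|_2\le3\varepsilon+o(1).\tag{12}$$
Each second-layer neuron has a weight vector of norm $O(M)$ and a bias of size $O(M^2)$. The next layer, or the readout if $L=3$, has $O(M^2)$ nonzero parameters of size $O(1)$. Apart from these and the key neurons, there are $O(1)$ nonzero parameters, each of size $O(1)$.

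**Step 2: the skeleton in the shallow case.** By the calculation in Section 4, $t_i=\bar y(x_i)+\sqrt{(\Delta-T)_+}\,\Phi^{-1}(U_i)$. Approximate $\bar y$ by a trigonometric polynomial, and apply Lemma C.1 with a large constant $R$. This gives $O(1)$ neurons, with $O(1)$ bounded nonzero parameters, whose output $\hat y$ is within $\varepsilon$ of $\bar y$ in $L^2$.

Add $n$ key neurons with weights $u_j$ and bias $-b$, and let the readout compute
$$F_\kappa=\hat y+\sqrt{(\Delta-T)_+}\,S_\kappa .$$
The readout vector has norm $O(M)$.

By Lemma B.1, $S_\kappa(x_I)-\Phi^{-1}(U_I)\to0$ in probability. Both variables have second moment exactly one, and the second has a fixed law. So their squares are uniformly integrable and the convergence holds in $L^2$. Thus (12) holds in this case too.

**Step 3: the law $Q$.** In both cases the skeleton fits in width $N$. Put $\eta=M^{-10}$ and define $\vartheta$ from $\kappa$, using fresh randomness, as follows.

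- Key neuron $j$ gets weights $\varrho_ju_j$, where $\varrho_j$ is distributed as the norm of an $\mathcal N(0,I_d/d)$ vector. Its bias is the skeleton value plus $\eta$ times a prior draw.
- Every other skeleton neuron, and the readout, gets its skeleton parameters plus $\eta$ times a prior draw.
- All remaining neurons are drawn from the prior.

Then $\vartheta$ is independent of $X$.

The vectors $\varrho_ju_j$ have exactly their prior law. All other skeleton values depend on the key only through its signs. So, given the signs, the coordinates of $\vartheta$ are independent Gaussians. A modified coordinate with prior variance $v$ and skeleton value $w$ contributes at most $\log(1/\eta)+w^2/(2v)$ to the divergence from $\Pi$.

There are $O((N+d)M^2)$ modified coordinates. The size bounds in Steps 1 and 2, and convexity of the divergence, give
$$\mathrm{KL}(Q\|\Pi)=O\big((N+d)M^6\big)=o(P),\tag{13}$$
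because $M^{100}\le P/(N+d)$.

**Step 4: the effect of randomisation.** We have $\mathbb E(\varrho_j-1)^2\le2/d\le\eta^2$ and $\mathbb E(u_j\cdot x)^2=O(1)$. The signs are independent of the changes made to the key neurons. Hence $S_\kappa$ changes in $L^2$ by $O(\eta)$ in the deep case and by $O(M\eta)$ in the shallow case. The other first-layer skeleton neurons change by $O(\eta)$.

In a later layer $\ell$, the parameter noise adds to a skeleton pre-activation a term with second moment at most $\eta^2(1+\mathbb E\|x^{\ell-1}\|^2/N)$. In the shallow case the output therefore changes by $O(M\eta)$.

In the deep case $\mathbb E\|x^1\|^2/N=O(1)$, so each second-layer skeleton pre-activation changes by $O(M\eta)$. All second-layer pre-activations have $L^2$ norm $O(M^2)$. The next layer sums $O(M^2)$ changes with bounded coefficients, and each later layer sums $O(1)$ of them. By induction on $\ell$, we have $\mathbb E\|x^\ell\|^2/N=O(M^4)$, and all later skeleton pre-activations and the output change by $O(M^3\eta)$.

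In both cases $\|f_\vartheta(x)-F_\kappa(x)\|_2\to0$. By (12) and (13), the cost in (2) is at most $(9\varepsilon^2/(2T)+o(1))P$. Letting $\varepsilon\to0$ slowly proves the proposition. ∎

**Remark C.2.** Run the same construction with $\Gamma(x,u)=\bar y(x)$, taking all $m_l=0$ in Step 1 and omitting the term in $S_\kappa$ in Step 2. Lemma B.1 is then not needed, and the argument uses only Assumption 3.1 and $M\to\infty$. It gives a law $Q$ with $\mathrm{KL}(Q\|\Pi)=o(P)$ and $\mathbb E(f_\vartheta(x)-\bar y(x))^2\to0$. Under the hypotheses of Theorem 3.8 we have $P/(N+d)\to\infty$, so $M\to\infty$ and this construction applies.
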